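\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bG{\mathbf{G}}
\def\sym{\mathrm{sym}}
\def\Sol{\mathrm{Sol}}
\def\per{\mathrm{per}\,}
\def\eps{\varepsilon}
\def\cI{\mathcal{I}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}

\begin{document}
\baselineskip=15pt

\title{Mutual pressure for subgroups of the symmetric groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mutual pressure of Hiai and Miyamoto is an average over the symmetric group. We study
the loss incurred by averaging over a subgroup, for micro-states sampled independently
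from the marginals. For a non-additive continuous potential $h$ of two variables, the
infimum of the loss over all groups with no alternating composition factor of degree
greater than $d$ is positive, and is $d^{-\log^*d+O(1)}$ as $d\to\infty$. For solvable
groups and the potential $th$ it is $\exp(-(\tau(h)+o(1))\,t^{-2}\log t^{-2})$ as
$t\searrow0$, with an explicit constant $\tau(h)$. The latter formula extends to any number
of variables when $h$ has a non-zero two-body part.
\end{abstract}

\maketitle

\section*{Introduction}

Mutual information can be computed by counting permutations. This was shown by Hiai and
Petz \cite{HP}, and Hiai and Miyamoto \cite{HM} found the dual quantity, the mutual
pressure. Both constructions use all $N!$ elements of the symmetric group $S_N$. In this
paper we ask how far $S_N$ can be reduced before the results of \cite{HM} fail, and by how
much they then fail.

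Let $\mu_1,\dots,\mu_n$ be probability measures on $[-R,R]$ and let $h$ be a real
continuous function on $[-R,R]^n$. For a subgroup $G\le S_N$ and vectors
$\bx_i=(x_{i1},\dots,x_{iN})\in[-R,R]^N$ put
$$
Z_G(h):={1\over|G|^n}\sum_{\sigma_1,\dots,\sigma_n\in G}
\exp\sum_{j=1}^Nh(x_{1\sigma_1(j)},\dots,x_{n\sigma_n(j)}).
$$
The mutual pressure $P_\sym(h)$ is the exponential growth rate of $Z_{S_N}(h)$ when the
empirical measure of each $\bx_i$ tends to $\mu_i$. For a proper subgroup the order of the
coordinates matters. We work throughout with typical micro-states, whose coordinates are
sampled independently from the $\mu_i$, and do not consider specially arranged ones. The
{\it deficit}
$$
D_G(h):=P_\sym(h)-{1\over N}\,\bE\log Z_G(h)
$$
is non-negative, and we write $D_\cC(h)$ for its infimum over the permutation groups, of all
degrees, in a class $\cC$ (Definition \ref{D-2.1}).

Let $n=2$. The least exponential growth rate of $|G|$ compatible with a vanishing deficit is,
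as an infimum, the mutual information of the equilibrium measure of $h$ (Theorem
\ref{T-2.3}). This is small for weak potentials, whereas a Sylow $2$-subgroup of $S_N$
already has order $2^{N-o(N)}$. One might therefore expect solvable groups to suffice near
$h=0$. They do not. Let $\Gamma_d$, $d\ge4$, be the class of finite groups with no
composition factor $A_m$ with $m>d$. We prove that $D_{\Gamma_d}(h)>0$ whenever $h$ is
non-additive, that is, not almost everywhere of the form $f_1(x)+f_2(y)$. Moreover, the
Legendre transform of the pressure built from such groups strictly exceeds the mutual
information whenever the latter is positive and finite (Theorem \ref{T-3.6}).

Our main results are lower bounds for the deficit together with groups that match them. For
the class $\Sol$ of solvable groups and a non-additive $h$ of two variables we have
$$
D_\Sol(th)=\exp\biggl(-{\tau(h)+o(1)\over t^2}\log{1\over t^2}\biggr)
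\quad\mbox{as $t\searrow0$},\qquad
\tau(h)={2\over\beta}\arctan{\beta\over\alpha}.
$$
Here $\alpha=\sum_i\lambda_i^2$ and $\beta^2=\sum_i\lambda_i^4$, where the $\lambda_i$ are
the singular values of $h$ centered in both variables. The same formula holds for each fixed
$\Gamma_d$, and for $2$-groups it holds with $\log2$ in place of $\log(1/t^2)$ (Theorem
\ref{T-4.1}). For example, if $h(x,y)=xy$ and the marginals have variance one, then
$$
D_\Sol(th)=t^{(\pi+o(1))/t^2}.
$$
Thus solvable groups reproduce the mutual pressure to every order in $t$, but exactly for no
$t>0$. If instead $h$ is fixed and larger alternating factors are admitted, then
$$
D_{\Gamma_d}(h)=d^{-\log^*d+O(1)}\quad\mbox{as $d\to\infty$},
$$
where $\log^*$ is the iterated logarithm (Theorem \ref{T-4.3}).

We know of no earlier work on these deficits, but the proofs have several sources. After
normalization, $Z_{S_N}(h)$ is the likelihood ratio of the broken sample problem. Its second
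moment was computed by Bai and Hsing \cite{BH}, and bilinear statistics like those of Section
3 are used by Jiao, Wu and Xu \cite{JWX}. Ganassali, Massouli\'e and Semerjian \cite{GMS}
diagonalize the likelihood ratio of correlated Galton--Watson trees in a basis indexed by
unlabeled trees, and \eqref{F-3.1} is the analogous expansion for a group. For perfectly
correlated signs our second moment is the number of orbits of $G$ on the power set, which
Babai and Pyber \cite{BP} showed to be exponentially large on $\Gamma_d$ (see also \cite{Y}).
A large second moment does not by itself imply a deficit. For that we combine fractional
moments with coarse graining, as is done for directed polymers with marginally relevant
disorder \cite{LM,BL}, where essential singularities also occur. The group-theoretic input is
due to Mar\'oti \cite{Ma}, and the upper bounds use the reverse hypercontractivity of Mossel,
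Oleszkiewicz and Sen \cite{MOS}.

The case $n\ge3$ is treated in Section 5. The asymptotic formulas in $t$ persist when $h$ has
a non-zero two-body part (Theorem \ref{T-5.2}). There is also a new phenomenon: $2$-groups
suffice for weak potentials whose equilibrium measure is pairwise independent (Proposition
\ref{P-5.3}).

\section{Preliminaries}

The measures $\mu_1,\dots,\mu_n$ on $[-R,R]$, $n\ge2$, are fixed and are omitted from the
notation. They may have atoms, so finite alphabets are included. A {\it potential} is a real
continuous function on $[-R,R]^n$. A {\it coupling} is a probability measure $\mu$ with
marginals $\mu_1,\dots,\mu_n$, and its mutual information is the relative entropy
$I(\mu):=S(\mu\,\|\,\mu_1\otimes\dots\otimes\mu_n)$.

\begin{definition}[{\cite[Definition 2.1]{HM}}]
For a potential $h$,
$$
P_\sym(h):=\limsup_{N\to\infty}{1\over N}\log Z_{S_N}(h),
$$
evaluated along any vectors $\bx_i\in[-R,R]^N$ whose empirical measures converge weakly to
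$\mu_i$. The choice of vectors is immaterial by \cite[Lemma 2.2]{HM}.
\end{definition}

We have the variational formula
\begin{equation}\label{F-1.1}
P_\sym(h)=\sup\{\mu(h)-I(\mu):\mu\mbox{ is a coupling}\}.
\end{equation}
For finitely supported marginals this is \cite[Proposition 2.5 and Theorem 4.5]{HM}. In
general, push the $\mu_i$ forward by a Borel map of finite range which moves each point by at
most $\delta$. Each side of \eqref{F-1.1} then changes by at most the modulus of continuity of
$h$ at $\delta$. On the left this is seen by taking independent samples as the $\bx_i$. On the
right, pushing forward does not increase $I$, and every coupling of the images lifts to a
coupling with the same $I$. Letting $\delta\searrow0$ proves \eqref{F-1.1}.

A {\it kernel} is a measurable function $K$, bounded above and away from zero, such that
$K\,d\mu_1\cdots d\mu_n$ is a coupling. We use the word for products of arbitrary probability
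spaces as well. By the solvability of the Schr\"odinger system (see \cite{CL}), for every
potential $h$ there are bounded functions $f_i$ such that
$$
K[h]:=\exp\bigl(h(x_1,\dots,x_n)-f_1(x_1)-\dots-f_n(x_n)\bigr)
$$
is a kernel. The corresponding coupling $\mu^h$ is called the {\it equilibrium measure} of
$h$. Every coupling satisfies $\mu(h)-I(\mu)=\sum_i\mu_i(f_i)-S(\mu\,\|\,\mu^h)$, and hence
\begin{equation}\label{F-1.2}
P_\sym(h)=\sum_{i=1}^n\mu_i(f_i),\qquad
S(\mu\,\|\,\mu^h)=I(\mu)-\mu(h)+P_\sym(h).
\end{equation}

Let $E_i$ be integration in the $i$th variable. For $S\subset\{1,\dots,n\}$ let
$\Pi_S:=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i$; these are the mutually orthogonal
Hoeffding projections. Every kernel satisfies $K-1=\sum_{|S|\ge2}\Pi_SK$. As $t\searrow0$,
\begin{equation}\label{F-1.3}
K[th]=1+t\sum_{|S|\ge2}\Pi_Sh+O(t^2)\quad\mbox{in $L^\infty$}.
\end{equation}
Indeed, the marginal conditions show that the functions $f_i$ belonging to $th$ have
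essential oscillation at most $2t\|h\|_\infty$. Hence $\log K[th]=O(t)$ and
$K[th]-1=\log K[th]+O(t^2)$. Applying $\sum_{|S|\ge2}\Pi_S$ gives \eqref{F-1.3}.

We denote the class of finite $2$-groups by $\cP_2$, so that
$\cP_2\subset\Sol\subset\Gamma_d$ for $d\ge4$. These classes are closed under normal
subgroups, quotients and extensions. The next theorem depends on the classification of finite
simple groups.

\begin{thm}[Mar\'oti \cite{Ma}]\label{T-1.2}\
\begin{itemize}
\item[(a)] If $d\ge4$ and $G\le S_N$ belongs to $\Gamma_d$, then $|G|\le d^{N-1}$.
\item[(b)] A primitive group $H\le S_b$ satisfies $|H|\le b^{1+\log_2b}$, unless it is one of
four Mathieu groups, or $A_m^r\le H\le S_m\wr S_r$ and $b=\binom mk^r$ for some $r\ge1$ and
$1\le k<m$.
\end{itemize}
\end{thm}

From now on, for $B\le S_m$ and $H\le S_b$ the wreath product $B\wr H$ acts on $b$ blocks of
size $m$, with $H$ permuting the blocks. A {\it tower of height $l$} is a group
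$S_{b_1}\wr\dots\wr S_{b_l}$ with all $b_i\ge2$. It is the automorphism group of the rooted
tree whose vertices at height $i$ have $b_i$ children, acting on the leaves, which have height
$0$. The tower of height $0$ is $S_1$.

\section{Mutual pressure for a permutation group and its deficit}

In this section we express the deficit through kernels, bound it from above by a second
moment, and determine the restriction imposed by the order of the group.

\begin{definition}\label{D-2.1}
Let $\bP$ and $\bE$ refer to independent vectors $\bx_i$ with laws $\mu_i^{\otimes N}$. For
$G\le S_N$ put
$$
P_G(h):={1\over N}\,\bE\log Z_G(h),\qquad D_G(h):=P_\sym(h)-P_G(h).
$$
For a class $\cC$ of finite groups let
$D_\cC(h):=\inf\{D_G(h):N\ge1,\ G\le S_N,\ G\in\cC\}$. For a sequence $\bG=(G_N)$ with
$G_N\le S_N$ and a coupling $\mu$ put
$$
P_\bG(h):=\limsup_{N\to\infty}P_{G_N}(h),\qquad
\cI_\bG(\mu):=\sup_h\{\mu(h)-P_\bG(h)\}.
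$$
\end{definition}

Changing one coordinate changes $\log Z_G(h)$ by at most $2\|h\|_\infty$. By the bounded
differences inequality, $P_\bG(h)$ is therefore also the almost sure value of
$\limsup N^{-1}\log Z_{G_N}(h)$. In particular, for $G_N=S_N$ we recover $P_\sym$ and its
Legendre transform $\cI_\sym$ from \cite{HM}. The quantity $ND_G(h)$ is additive over direct
products acting on disjoint sets. Taking direct powers, we see that for our three classes
$D_\cC(h)$ is also the infimum of $P_\sym(h)-P_\bG(h)$ over sequences $\bG$ in $\cC$.

For a kernel $K$ put $K_G:=Z_G(\log K)$ and $D_G[K]:=-N^{-1}\bE\log K_G$. By \eqref{F-1.2},
$$
D_G(h)=D_G[K]\quad\mbox{for $K=K[h]$}.
$$
The function $K_G$ is the conditional expectation of
$K^{\otimes N}=\prod_jK(x_{1j},\dots,x_{nj})$ given the $G^n$-invariant events, so
$D_G[K]\ge0$ by Jensen's inequality. It is itself a kernel in the variables
$\bx_1,\dots,\bx_n$, and $(K_B)_H=K_{B\wr H}$.

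\begin{lemma}\label{L-2.2}
Let $K$ be a kernel and $0<\theta<1$. Assume that
$\widetilde K:=\sum_S\theta^{-|S|}\Pi_SK$ is bounded below by a positive constant. Then
$\widetilde K$ is a kernel, and for every $G\le S_N$,
$$
D_G[K]\le{\theta\over(1-\theta)N}\log\bE\widetilde K_G^2.
$$
\end{lemma}

\begin{proof}
The first assertion is clear. Let $T_\theta$ apply the operator
$F\mapsto\theta F+(1-\theta)\int F$ in each of the $nN$ coordinates. The factors of each term
of $\widetilde K_G$ depend on disjoint sets of coordinates, so $T_\theta\widetilde K_G=K_G$.
Put $p:=1-\theta$. Reverse hypercontractivity \cite[Corollary 1.11]{MOS}, with exponents $0$
and $p$, states that
$$
\bE\log T_\theta F\ge{1\over p}\log\bE F^p
$$
for positive functions $F$ on a product of finite probability spaces. By approximation with
step functions it also holds for $F=\widetilde K_G$. Since $\bE F=1$, H\"older's inequality
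gives $\bE F^p\cdot(\bE F^2)^{1-p}\ge1$, and the lemma follows.
\end{proof}

\begin{thm}\label{T-2.3}
Let $n=2$.
\begin{itemize}
\item[(1)] If $P_\bG(h)=P_\sym(h)$, then $\limsup N^{-1}\log|G_N|\ge I(\mu^h)$.
\item[(2)] For every $c>0$ there is a sequence $\bG$ with $N^{-1}\log|G_N|\to c$ such that
$P_\bG(h)=P_\sym(h)$ for every potential $h$ with $I(\mu^h)<c$.
\end{itemize}
\end{thm}

\begin{proof}
Put $K:=K[h]$ and write $\bx,\by$ for $\bx_1,\bx_2$. Then
$K_G=|G|^{-1}\sum_{\sigma\in G}\prod_jK(x_j,y_{\sigma(j)})$.

(1)\enspace For $0<s<1$ the subadditivity of $u\mapsto u^s$ gives
\begin{equation}\label{F-2.1}
\bE K_G^s\le|G|^{1-s}(\bE K^s)^N.
\end{equation}
By Jensen's inequality, $sD_G[K]\ge-\log\bE K^s-(1-s)N^{-1}\log|G|$. Since
$-\log\bE K^s=(1-s)(I(\mu^h)+o(1))$ as $s\nearrow1$, the assertion follows.

(2)\enspace For large $N$ put $k:=\lceil c^{-1}\log N\rceil$ and $m:=\lfloor N/k\rfloor$. Let
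$G_N\cong S_m$ permute $m$ blocks of length $k$, keeping the order inside each block. Then
$\log m\sim ck$ and $\log|G_N|\sim cN$. The remaining fixed points contribute $O(k)$ to
$\log K_{G_N}$. It is thus enough to show that $\bE\log(\per M/m!)\ge-o(km)$, where
$M_{ij}:=K^{\otimes k}(\bx^i,\by^j)$ and $\bx^i,\by^j$ are the blocks of $\bx,\by$.

Choose $c'$ with $I(\mu^h)<c'<c$. Let $a_{ij}:=M_{ij}/m$ if $M_{ij}\le e^{c'k}$, and
$a_{ij}:=0$ otherwise. Given $\bx^i$, the $i$th row sum of $(a_{ij})$ has mean at most $1$ and
variance at most $e^{c'k}/m\to0$. Its unconditional mean tends to $1$ by the law of large
numbers for $\log K$ under $\mu^h$. Hence the row sums tend to $1$ in $L^1$, and so do the
column sums. Scale down the rows with sum above $1$, and then the columns with sum above $1$.
We obtain a doubly substochastic matrix $p'\le M/m$ of total mass $m-\Delta$, where
$\bE\Delta=o(m)$. Complete it to a doubly stochastic matrix $p=p'+p''$ with $p''\ge0$.

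Write $M_{ij}=e^{u_i+v_j}q_{ij}$ with $q$ doubly stochastic. The van der Waerden inequality
$\per q\ge m!/m^m$ (see \cite{E}) and $\sum p_{ij}\log(p_{ij}/q_{ij})\ge0$ give the first
inequality below, and the second is the log-sum inequality:
$$
-\log{\per M\over m!}\le\sum_{i,j}p_{ij}\log{mp_{ij}\over M_{ij}}
\le\sum_{i,j}p'_{ij}\log{2mp'_{ij}\over M_{ij}}
+\sum_{i,j}p''_{ij}\log{2mp''_{ij}\over M_{ij}}.
$$
The right-hand side is at most $m\log2+\Delta(\log m+k\|\log K\|_\infty)$, which has
expectation $o(km)$.
\end{proof}

\section{Lower bounds for the deficit}

In this section and the next, $n=2$. Fix a kernel $K$ with coupling $\mu$. Let $\bP_1$ and
$\bE_1$ refer to independent pairs $(x_j,y_j)$ of law $\mu$. Then $\bE_1F=\bE FK_G$ for every
bounded $G^2$-invariant function $F$. We put
$$
J(G):=-\log\bE K_G^{1/2}.
$$

\begin{lemma}\label{L-3.1}\
\begin{itemize}
\item[(a)] $D_G[K]\ge2J(G)/N$. If $G\le G'\le S_N$, then $J(G)\ge J(G')$. The function $J$ is
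additive over direct products acting on disjoint sets.
\item[(b)] $J(B\wr H)\ge bJ(B)-{1\over2}\log|H|$ for $H\le S_b$.
\item[(c)] $e^{-J(G)}\le\bP(E)^{1/2}+\bP_1(E^c)^{1/2}$ for every $G^2$-invariant event $E$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Jensen's inequality and independence. Part (b) is \eqref{F-2.1} for the
kernel $K_B$ with $s=1/2$. For (c), apply the Schwarz inequality on $E$ and on $E^c$.
\end{proof}

A {\it frame} of size $r$ for $K$ consists of orthonormal mean-zero functions
$\phi_1,\dots,\phi_r$ in $L^2(\mu_1)$ and $\psi_1,\dots,\psi_r$ in $L^2(\mu_2)$ such that
$\mu(\phi_i\otimes\psi_j)=s_i\delta_{ij}$, with {\it values} $s_1\ge\dots\ge s_r>0$. It has
{\it bound} $\Lambda$ if all $|\phi_i|,|\psi_i|\le\Lambda$. Necessarily $s_1\le1\le\Lambda$.
The first $r$ singular pairs of the integral operator $K-1$, if its rank is at least $r$, form
a frame with bound $\|K-1\|_\infty/s_r$.

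Put $\phi_0=\psi_0=1$ and $s_0=1$. A {\it coloring} is a map
$c:\{1,\dots,N\}\to\{0,1,\dots,r\}$, and its {\it size} is the number of $j$ with $c(j)\ne0$.
For a $G$-orbit $O$ of colorings put
$$
\Phi_O(\bx):=|O|^{-1/2}\sum_{c\in O}\prod_{j=1}^N\phi_{c(j)}(x_j),\qquad
s_O:=\prod_{j=1}^Ns_{c(j)}\quad(c\in O),
$$
and define $\Psi_O(\by)$ in the same way. The $\Phi_O$ are orthonormal and $G$-invariant, so
are the $\Psi_O$, and $\bE_1\Phi_O\Psi_O=s_O$. If all singular pairs of $K-1$ are used, with
$r=\infty$ allowed, then expanding $K^{\otimes N}$ and averaging over $G^2$ gives
\begin{equation}\label{F-3.1}
K_G=\sum_Os_O\Phi_O(\bx)\Psi_O(\by),\qquad\bE K_G^2=1+\sum_{O\ne0}s_O^2,
\end{equation}
where $0$ is the orbit of the zero coloring.

Let $w=(w_i)_{i\ge1}$ be a non-zero summable sequence of non-negative numbers, and put
$$
\alpha:=\sum_iw_i,\qquad\beta:=\Bigl(\sum_iw_i^2\Bigr)^{1/2},\qquad
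\tau(w):={2\over\beta}\arctan{\beta\over\alpha}.
$$
Then $\tau(w)$ is the blow-up time of the solution $Y(z)=\beta\cot(\beta(\tau(w)-z)/2)$ of
\begin{equation}\label{F-3.2}
Y'={1\over2}(Y^2+\beta^2),\qquad Y(0)=\alpha.
\end{equation}
A {\it ranked tree} with $k$ leaves is an isomorphism class of rooted binary trees, with
unordered children, whose leaves carry colors $i\ge1$ and whose inner vertices are numbered
$1,\dots,k-1$ increasingly towards the root. Its weight is the product of the $w_i$ over its
leaves. Let $\rho_k(w)$ be the total weight of these trees. Without colors they are
classically counted by the Euler numbers. The weight of an orbit of colorings is
$\prod_{c(j)\ne0}w_{c(j)}$, for any $c$ in the orbit.

\begin{lemma}\label{L-3.2}
We have $\rho_k(w)\sim2(k-1)!\,\tau(w)^{-k}$ as $k\to\infty$. For every tower of height $l$,
the orbits of colorings of size $k$ have total weight at least $\binom l{k-1}\rho_k(w)$.
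\end{lemma}

\begin{proof}
Clearly $\rho_1=\alpha$ and $\rho_2=(\alpha^2+\beta^2)/2$. For $k\ge3$, deleting the root
leaves two ranked trees and a shuffle of their inner vertices. The two trees are
distinguishable, since exactly one contains the vertex numbered $1$. Hence
$$
\rho_k={1\over2}\sum_{i=1}^{k-1}\binom{k-2}{i-1}\rho_i\rho_{k-i}.
$$
So $\sum_k\rho_kz^{k-1}/(k-1)!$ solves \eqref{F-3.2} and equals $Y(z)$. The poles of $Y$ are
the points of $\tau(w)+(2\pi/\beta)\mathbb Z$. Since $\tau(w)\le\pi/(2\beta)$, the unique pole
nearest to $0$ is $\tau(w)$, and the principal part there is $2/(\tau(w)-z)$. This proves the
first assertion.

Given a coloring of the leaves of the tower's tree, take the subtree spanned by the leaves of
non-zero color. Suppress its vertices with one child, and record the heights of the remaining
vertices. The result depends only on the orbit. As all $b_i\ge2$, every ranked tree with $k$
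leaves arises with every choice of $k-1$ distinct heights in $\{1,\dots,l\}$, assigned in the
order of the ranking. Different choices give different orbits.
\end{proof}

The next lemma shows that a few additional levels convert a large sum $\sum s_O^2$ into a
large value of $J$, whatever the branching numbers are.

\begin{lemma}\label{L-3.3}
Assume that $K$ has a frame of size $r$ with bound $\Lambda$ and values $s_1,\dots,s_r$.
\begin{itemize}
\item[(a)] $J(G)\ge s_1^2/(20\Lambda^2)$ for every permutation group $G$.
\item[(b)] Let $A\ge1$ and let $k,l\ge1$ satisfy
$\binom l{k-1}\rho_k(s_1^2,\dots,s_r^2)\ge A$. Then $J(B)\ge{1\over2}\log(A/36)$ for every
tower $B$ whose height $L$ satisfies
$$
2^{L-l}\ge A\,(4r\Lambda^2/s_r)^{2k}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
(a)\enspace Put $\Phi:=N^{-1/2}\sum_j\phi_1(x_j)$, $\Psi:=N^{-1/2}\sum_j\psi_1(y_j)$ and
$f:=\Phi\Psi$. The fourth moments of $\Phi$ and $\Psi$ are at most
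$3+\Lambda^2\le4\Lambda^2$. Thus $\bE f=0$, $\bE f^2=1$, $\bE_1f=s_1$ and
$\bE_1f^2\le4\Lambda^2$. By the Schwarz inequality,
$$
s_1^2=\bigl(\bE f(K_G-1)\bigr)^2
\le\bE(K_G^{1/2}-1)^2\cdot\bE f^2(K_G^{1/2}+1)^2
\le2J(G)\cdot2(4\Lambda^2+1).
$$

(b)\enspace We first recall Bonami's argument. If $F$ is a linear combination of products
$\prod_j\phi_{c(j)}(x_j)$ over colorings of size at most $k$, then
\begin{equation}\label{F-3.3}
\|F\|_4^2\le(4r\Lambda^2)^k\|F\|_2^2.
\end{equation}
Indeed, write $F=F_0+F'$ with $F'=\sum_{i=1}^r\phi_i(x_N)F_i$, where $F_0,\dots,F_r$ do not
involve $x_N$. Since $\bE F_0^3F'=0$, we have
$\bE F^4\le\bE(F_0^4+8F_0^2F'^2+3F'^4)$. Hence
$$
\|F\|_4^2\le\|F_0\|_4^2+4\|F'\|_4^2\le\|F_0\|_4^2+4r\Lambda^2\sum_{i=1}^r\|F_i\|_4^2.
$$
The functions $F_1,\dots,F_r$ involve colorings of size at most $k-1$, so \eqref{F-3.3}
follows by induction on $N$.

Let $B'$ be the tower formed by the first $l$ levels of $B$. Then $B\le B'\wr S_b$ with
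$b\ge2^{L-l}$. By Lemma \ref{L-3.2} and $s_O\le1$, we can select $B'$-orbits of colorings of
size $k$ such that $u:=\sum s_O^2$ lies in $[A,2A]$. Put $f:=\sum s_O\Phi_O\Psi_O$, summed over
the selected orbits. Then $f$ has mean zero in each variable, and $\bE f^2=\bE_1f=u$. By
\eqref{F-3.3} and $\sum s_O\le s_r^{-k}u$,
$$
\bE_1f^2\le\Bigl(\sum s_O\|\Phi_O\|_4\|\Psi_O\|_4\Bigr)^2
\le(4r\Lambda^2/s_r)^{2k}u^2\le2bu.
$$
Split $\bx$ and $\by$ into their $b$ blocks, and put
\begin{equation}\label{F-3.4}
U:={1\over b}\sum_{i,j=1}^bf_{ij},\qquad f_{ij}:=f(\bx^i,\by^j).
\end{equation}
This function is $(B'\wr S_b)^2$-invariant, with $\bE U=0$ and $\bE U^2=\bE_1U=u$. Under
$\bP_1$ the variables $f_{ii}$ and $f_{ij}+f_{ji}$, $i<j$, are pairwise uncorrelated, and each
of the latter has variance at most $4u$. So the variance of $U$ under $\bP_1$ is at most
$b^{-1}\bE_1f^2+2u\le4u$. For $E:=\{U\ge u/2\}$, Chebyshev's inequality gives
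$\bP(E)\le4/A$ and $\bP_1(E^c)\le16/A$. Lemma \ref{L-3.1}\,(c) now yields
$e^{-J(B)}\le6A^{-1/2}$.
\end{proof}

We pass from towers to arbitrary groups in $\Gamma_d$ by means of the following two lemmas.

\begin{lemma}\label{L-3.4}
There is an absolute constant $C_0$ with the following property. Let $d\ge4$ and let
$G\le S_M$ be a transitive group in $\Gamma_d$. Suppose that $G$ has a block of size $b\ge2$,
possibly the whole set, which contains no smaller block other than points. Then
$$
{1\over M}\log|G|\le C_0\,d\,{(\log b)^2\over b}.
$$
\end{lemma}

\begin{proof}
Let $Q$ be the kernel of the action on the $M/b$ translates of the block. Theorem
\ref{T-1.2}\,(a) gives $|G/Q|\le d^{M/b}$. The group $Q$ embeds in the product of the groups
$Q^\Delta$ which it induces on these translates $\Delta$. So it suffices to show that
$\log|Q^\Delta|=O(d(\log b)^2)$.

The group $Q^\Delta$ belongs to $\Gamma_d$, and is normal in the primitive group $H$ induced
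on $\Delta$ by its stabilizer. By Theorem \ref{T-1.2}\,(b) we may assume that
$A_m^r\le H\le S_m\wr S_r$ with $m\ge2$ and $m^r\le b$. If $m\le d$, then
$\log|H|\le d\log b+r\log r$, which is enough. If $m>d$, then $Q^\Delta\cap A_m^r$ is normal in
$A_m^r$, so it is a product of copies of $A_m$. It is also normal in $Q^\Delta\in\Gamma_d$,
and hence trivial. Therefore $|Q^\Delta|\le2^rr!$, which is again enough since $r\le\log_2b$.
\end{proof}

\begin{lemma}\label{L-3.5}
Let $d\ge4$, $0<\gamma\le1$ and $b_*,m_*\ge2$. Assume that
\begin{itemize}
\item[(i)] $J(B)\ge\gamma$ for every tower $B$;
\item[(ii)] $C_0d(\log b)^2/b\le\gamma$ for all $b>b_*$;
\item[(iii)] $b_1\cdots b_l\le m_*$ whenever $2\le b_1,\dots,b_l\le b_*$ and
$J(S_{b_1}\wr\dots\wr S_{b_i})<\log d$ for all $0\le i<l$.
\end{itemize}
Then $D_G[K]\ge\gamma/m_*$ for every permutation group $G\in\Gamma_d$. For $G\in\cP_2$ the
same conclusion holds with $b_*=2$ and without {\rm(ii)}.
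\end{lemma}

\begin{proof}
We show that $2J(G)/N\ge\gamma/m_*$. A group is contained in the product of its transitive
constituents, which are quotients of it. By Lemma \ref{L-3.1}\,(a) we may therefore assume
that $G$ is transitive.

Choose a maximal chain $\Sigma_0,\dots,\Sigma_L$ of $G$-invariant partitions, from the
partition into points to the partition with one part. Each part of $\Sigma_l$ consists of
$b_l\ge2$ parts of $\Sigma_{l-1}$ and has size $m_l:=b_1\cdots b_l$. Let
$G^{(l)}\in\Gamma_d$ be the group induced on $\Sigma_l$, and put
$B_l:=S_{b_1}\wr\dots\wr S_{b_l}$. After relabeling the points, $G\le B_l\wr G^{(l)}$. By
Lemma \ref{L-3.1},
$$
{2J(G)\over N}\ge{2J(B_l)-g_l\over m_l},\qquad g_l:={m_l\over N}\log|G^{(l)}|.
$$
Let $l$ be the first index such that $l=L$, or $J(B_l)\ge\log d$, or $b_{l+1}>b_*$. Then
$m_l\le m_*$ by (iii). In the first case $g_l=0$. In the second case $g_l\le\log d$ by Theorem
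\ref{T-1.2}\,(a). In the third case $g_l\le\gamma$ by Lemma \ref{L-3.4} and (ii). In every case
$2J(B_l)-g_l\ge\gamma$. A non-trivial primitive $2$-group has degree $2$, so for $G\in\cP_2$
all $b_i$ equal $2$ and the third case does not occur.
\end{proof}

Put $h^\circ:=\Pi_{\{1,2\}}h$. Thus $h$ is non-additive exactly when $h^\circ\ne0$ in
$L^2(\mu_1\otimes\mu_2)$.

\begin{thm}\label{T-3.6}
Let $n=2$ and $d\ge4$.
\begin{itemize}
\item[(1)] $D_{\Gamma_d}(h)>0$ for every non-additive potential $h$.
\item[(2)] If all $G_N$ belong to $\Gamma_d$, then $\cI_\bG(\mu)>I(\mu)$ for every coupling
$\mu$ with $0<I(\mu)<\infty$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that a kernel $K$ has a frame of size one with bound $\Lambda$ and value at least
$s>0$. Then $\rho_2\ge s^4$. Lemma \ref{L-3.3}\,(b), with $k=2$ and $A=36d^2$, gives an
$l_0=l_0(s,\Lambda,d)$ such that $J(B)\ge\log d$ for all towers of height at least $l_0$.
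Lemma \ref{L-3.5} applies with $\gamma=s^2/(20\Lambda^2)$, a sufficiently large $b_*$, and
$m_*=b_*^{l_0}$. Hence
\begin{equation}\label{F-3.5}
D_G[K]\ge c(s,\Lambda,d)>0\quad\mbox{for all $G\in\Gamma_d$}.
\end{equation}
Every kernel $K\ne1$ has such a frame, and this proves (1).

For (2), note that $P_\sym(h)\le\log\int e^h\,d\mu_1d\mu_2$ by \eqref{F-1.1}. Together with
\eqref{F-1.2} and the Donsker--Varadhan formula for $I(\mu)$, this yields potentials $h_k$ with
$\mu(h_k)-P_\sym(h_k)\to I(\mu)$. Then $S(\mu\,\|\,\mu^{h_k})\to0$ by \eqref{F-1.2}, so
$\mu^{h_k}\to\mu$ in total variation. Since $\mu$ is not a product, there are Borel sets with
$\mu(E\times F)>\mu_1(E)\mu_2(F)$. For all large $k$ their standardized indicators form a frame
for $K[h_k]$, with a fixed bound $\Lambda$ and with value at least some fixed $s>0$. By
\eqref{F-3.5},
$$
\cI_\bG(\mu)\ge\mu(h_k)-P_\sym(h_k)+c(s,\Lambda,d)\longrightarrow I(\mu)+c(s,\Lambda,d).
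$$
\end{proof}

\begin{remark}
Let $P(h):=\log\int e^h\,dx\,dy$ and let $H(\cdot)$ be the Boltzmann--Gibbs entropy. By
\cite[Theorem 3.2]{HM}, $P(h)\ge P_\sym(h)+H(\mu_1)+H(\mu_2)$, with equality exactly for the
marginals of the Gibbs measure of $h$. These marginals are equivalent to Lebesgue measure.
Hence, if $h$ is not a sum of one-variable functions on $[-R,R]^2$ and $P_\sym$ is replaced by
$P_\bG$ for a sequence $\bG$ in $\Gamma_d$, the inequality is strict for all marginals.
\end{remark}

\section{Exact asymptotics of the deficit}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $h^\circ$, regarded as an
integral operator from $L^2(\mu_2)$ to $L^2(\mu_1)$. We put
$\tau(h):=\tau((\lambda_i^2)_i)$, with $\tau(h):=\infty$ if $h^\circ=0$.

\begin{thm}\label{T-4.1}
Let $n=2$ and let $h$ be a non-additive potential. Let $\cC$ be $\Sol$, or $\Gamma_d$ for a
fixed $d\ge4$. Then, as $t\searrow0$,
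$$
\log D_\cC(th)\sim-{\tau(h)\over t^2}\log{1\over t^2},\qquad
\log D_{\cP_2}(th)\sim-{\tau(h)\over t^2}\log2.
$$
\end{thm}

\begin{proof}
Put $K:=K[th]$. We use only the expansion $K=1+th^\circ+O(t^2)$ from \eqref{F-1.3}.

{\it Lower bounds for the deficit.} For $\Sol$ and $\cP_2$ take $d=4$. Let $\tau(h)<z'<z$.
Choose $r$ and numbers $0<w_i<\lambda_i^2$, $1\le i\le r$, such that $\tau(w)<z'$. For small
$t$ the first $r$ singular pairs of $K-1$ form a frame with $s_i^2\ge t^2w_i$ and with a bound
$\Lambda$ independent of $t$. Put $k:=\lceil1/t\rceil$ and $l:=\lceil z't^{-2}\rceil+k$. The
polynomial $\rho_k$ is homogeneous of degree $k$ and has non-negative coefficients. So Lemma
\ref{L-3.2} gives
$$
\binom l{k-1}\rho_k(s_1^2,\dots,s_r^2)
\ge(z't^{-2})^{k-1}\,{t^{2k}\rho_k(w)\over(k-1)!}
\sim{2t^2\over z'}\biggl({z'\over\tau(w)}\biggr)^k\longrightarrow\infty.
$$
On the other hand, $2k\log(4r\Lambda^2/s_r)=o(t^{-2})$. By Lemma \ref{L-3.3}\,(b) with
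$A=36d^2$, every tower of height at least $zt^{-2}$ has $J\ge\log d$ once $t$ is small.

By Lemma \ref{L-3.3}\,(a), there is a constant $c>0$ such that, for small $t$, Lemma
\ref{L-3.5} applies with
$$
\gamma=ct^2,\qquad b_*=t^{-2}(\log t^{-1})^3,\qquad m_*=b_*^{\lceil zt^{-2}\rceil}.
$$
It gives $\log D_\cC(th)\ge-(z+o(1))t^{-2}\log t^{-2}$. With $b_*=2$ it gives
$\log D_{\cP_2}(th)\ge-(z+o(1))t^{-2}\log2$. Now let $z\searrow\tau(h)$.

{\it Construction of the groups.} Let $q=q(t)\ge2$ be a power of $2$ with $qt^2\to0$. Let $H$
be the group of invertible affine maps of the field with $q$ elements. It is solvable and
doubly transitive, and it equals $S_2$ when $q=2$. Put $B_0:=S_1$ and $B_{l+1}:=B_l\wr H$.

Let $0<z<\tau(h)$, and put $\alpha:=\sum_i\lambda_i^2$ and
$\beta:=(\sum_i\lambda_i^4)^{1/2}$. The solution of \eqref{F-3.2} exists on $[0,z]$. So we can
choose $\alpha_1>\alpha$, $\beta_1>\beta$ and $\eta>0$ such that the solution of
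$$
Y'=\Bigl({1\over2}+\eta\Bigr)Y^2+{\beta_1^2\over2},\qquad Y(0)=\alpha_1,
$$
exists on $[0,z]$ as well. Fix $\theta<1$ with $\theta^{-4}\alpha<\alpha_1$ and
$\theta^{-4}\beta<\beta_1$. For small $t$ the function $\widetilde K=1+\theta^{-2}(K-1)$ is a
kernel. Using all singular values of $\widetilde K-1$ and the orbits of $B_l$, put
$$
u_l:=\sum_{O\ne0}s_O^2,\qquad v_l:=\sum_{O\ne0}s_O^4.
$$
Then $u_0=(\theta^{-4}\alpha+o(1))t^2$ and $v_0=(\theta^{-8}\beta^2+o(1))t^4$.

An orbit of $B_{l+1}$ is an $H$-orbit of $q$-tuples of orbits of $B_l$. Those with one non-zero
entry contribute $u_l$ to $u_{l+1}$. By double transitivity, those with two non-zero entries
contribute $(u_l^2+v_l)/2$, and every orbit with at least two has a representative whose first
two entries are non-zero. Consequently
\begin{align}
u_{l+1}&\le u_l+{1\over2}(u_l^2+v_l)+u_l^2\bigl((1+u_l)^q-1\bigr), \label{F-4.1}\\
v_{l+1}&\le v_l+v_l^2(1+v_l)^q. \label{F-4.2}
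\end{align}
Put $L:=\lfloor zt^{-2}\rfloor$. For small $t$, induction with \eqref{F-4.2} gives
$v_l\le v_0+lt^7\le\beta_1^2t^4$ for $l\le L$. We claim that also $u_l\le t^2Y(lt^2)$ for
$l\le L$. This holds for $l=0$. If it holds for some $l<L$, then
$(1+u_l)^q-1\le e^{qt^2Y(z)}-1\le\eta$. By \eqref{F-4.1} and the convexity of $Y$,
$$
u_{l+1}\le t^2\bigl(Y(lt^2)+t^2Y'(lt^2)\bigr)\le t^2Y((l+1)t^2).
$$
In view of \eqref{F-3.1}, we have proved that
\begin{equation}\label{F-4.3}
\max_{l\le L}\|\widetilde K_{B_l}-1\|_2^2=O(t^2).
\end{equation}
Since $B_L$ has degree $q^L$, Lemma \ref{L-2.2} gives $D_{B_L}[K]\le q^{-L}$ for small $t$. For
$\cP_2$ take $q=2$. For $\Sol$ and $\Gamma_d$ take $q$ within a factor $2$ of
$t^{-2}/\log t^{-1}$. Letting $z\nearrow\tau(h)$ completes the proof.
\end{proof}

We now fix the potential and let $d$ grow. The relevant fact is that one level with a large
branching number exponentiates $J$.

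\begin{lemma}\label{L-4.2}
There is an absolute constant $J_0$ such that, for every kernel and every permutation group
$B$ with $J:=J(B)\ge J_0$,
$$
J(B\wr S_b)\ge\begin{cases}
\sqrt b\,J & \text{if $2\le b\le e^{J/2}$}, \\
e^{J/7} & \text{if $b>e^{J/2}$}.
\end{cases}
$$
\end{lemma}

\begin{proof}
In the first case Lemma \ref{L-3.1}\,(b) gives
$J(B\wr S_b)\ge b(J-{1\over2}\log b)\ge{3\over4}bJ\ge\sqrt b\,J$.

Let $b>e^{J/2}$ and put $E:=\{K_B\ge1\}$. Both $\bP(E)$ and $\bP_1(E^c)$ are at most
$\bE K_B^{1/2}=e^{-J}$. Let $f$ be the indicator of $E$, centered in each of its two vector
variables. Then $f$ is $B^2$-invariant, $|f|\le2$, $\bE f^2\le e^{-J}$, and
$\bE_1f=\bP_1(E)-\bP(E)\ge3/4$ if $J_0$ is large. Define $U$ by \eqref{F-3.4}. Its mean is $0$
under $\bP$ and at least $3/4$ under $\bP_1$. We claim that under either measure, for $p\ge2$,
the deviation of $U$ from its mean has $L^p$ norm at most
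\begin{equation}\label{F-4.4}
Cp\bigl(e^{-J/2}+(p/b)^{1/2}\bigr).
\end{equation}
Here and in the rest of this proof, $C$ denotes absolute constants.

The diagonal terms are bounded and independent, so they contribute at most $C(p/b)^{1/2}$. The
sum $\sum_{i\ne j}f_{ij}$ is four times the average, over all subsets
$V\subset\{1,\dots,b\}$, of $\sum_{i\in V,\,j\notin V}f_{ij}$. Each of the latter sums has the
same law under $\bP_1$ as under $\bP$. By symmetrization and Khintchine's inequality in each
index, its $L^p$ norm is at most
$$
Cp\,\Bigl\|\sum_{i,j}f_{ij}^2\Bigr\|_{L^{p/2}(\bP)}^{1/2}.
$$
Split the last sum into $b$ cyclic diagonals. Each is a sum of $b$ independent variables with
values in $[0,4]$ and mean at most $e^{-J}$. By the Chernoff bound, its $L^{p/2}$ norm is at
most $C(be^{-J}+p)$. This proves \eqref{F-4.4}.

Take $p:=e^{J/7}$. Then \eqref{F-4.4} is at most $Ce^{-J/28}$, which is below $e^{-4}/4$ if
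$J_0$ is large. So under either measure $U$ deviates from its mean by $1/4$ or more with
probability at most $e^{-4p}$. Lemma \ref{L-3.1}\,(c) for the event $\{U\ge1/2\}$ gives
$e^{-J(B\wr S_b)}\le2e^{-2p}\le e^{-p}$.
\end{proof}

Let $\log^*d$ be the least $k$ such that the $k$-fold iterate of $\exp$ at $1$ is at least $d$.

\begin{thm}\label{T-4.3}
Let $n=2$ and let $h$ be a non-additive potential. Then
$$
D_{\Gamma_d}(h)=d^{-\log^*d+O(1)}\quad\mbox{as $d\to\infty$},
$$
where the implied constant depends only on $h$, $\mu_1$ and $\mu_2$.
\end{thm}

\begin{proof}
Put $K:=K[h]$. We may assume that $e^{J_0/14}\ge14$. By Lemma \ref{L-3.3}, with $r=1$ and
$k=2$, there are $\gamma\in(0,1]$ and $l_0$, independent of $d$, such that every tower has
$J\ge\gamma$ and every tower of height at least $l_0$ has $J\ge J_0$. For large $d$, condition
(ii) of Lemma \ref{L-3.5} holds with $b_*:=d(\log d)^3$.

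Let $b_1,\dots,b_l$ be as in condition (iii), and put
$a_i:=J(S_{b_1}\wr\dots\wr S_{b_i})/14$. For $l_0<i<l$ we have $a_{i-1}\ge\log14>1$, and Lemma
\ref{L-4.2} gives
$$
a_i\ge\sqrt{b_i}\,a_{i-1}\qquad\mbox{or}\qquad a_i\ge e^{2a_{i-1}}/14\ge e^{a_{i-1}}.
$$
So the $a_i$ increase in this range, while staying below $\log d$. The second alternative
therefore occurs at most $\log^*d$ times, and the product of the other $b_i$ with $l_0<i<l$ is
at most $(\log d)^2$. Thus (iii) holds with
$$
m_*:=(\log d)^2\,b_*^{\,l_0+1+\log^*d}=d^{\log^*d+O(1)},
$$
where we used $\log^*d\cdot\log\log d=o(\log d)$. Lemma \ref{L-3.5} gives the lower bound.

For the upper bound, choose $\theta<1$ so close to $1$ that
$\widetilde K=1+\theta^{-2}(K-1)\ge c$ for some $c\in(0,1)$. The non-negative function
$\widetilde K-c$ has integral $1-c$ in each variable, so the singular values of
$\widetilde K-1$ are at most $1-c$. Let $B_l\in\Gamma_d$ be the tower of height $l$ with all
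$b_i=d$, and put $u_l:=\bE\widetilde K_{B_l}^2-1$. An orbit of $B_{l+1}$ on colorings is a
multiset of at most $d$ non-zero orbits of $B_l$. By \eqref{F-3.1},
$$
1+u_{l+1}\le\prod_{O\ne0}(1-s_O^2)^{-1}\le e^{u_l/c},
$$
the product being over the orbits of $B_l$. Choose $g_0\ge2u_0/c$ with $e^{g_0/2}\ge2/c$, and
put $g_{l+1}:=e^{g_l}$. Induction gives $u_l\le cg_l/2$. Since $g_0$ does not depend on $d$, we
have $u_L\le d$ for some $L=\log^*d-O(1)$. Lemma \ref{L-2.2} then gives
$D_{B_L}(h)=O(d^{1-L})$.
\end{proof}

\section{The case of more than two variables}

Let $n\ge2$ be arbitrary again. For a kernel $K$ and $i<j$, the function
$K^{ij}:=1+\Pi_{\{i,j\}}K$ is the kernel of the corresponding two-dimensional marginal. We have
$(K_G)^{ij}=(K^{ij})_G$, and so Jensen's inequality gives
\begin{equation}\label{F-5.1}
D_G[K]\ge D_G[K^{ij}].
\end{equation}
Put $\eps(K):=\|\sum_{|S|\ge3}\Pi_SK\|_2$, so that
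$\|K-1\|_2^2=\sum_{i<j}\|K^{ij}-1\|_2^2+\eps(K)^2$. The next lemma shows that, to first order,
each level of a wreath product contracts the part involving three or more variables.

\begin{lemma}\label{L-5.1}
Let $K$ be a kernel on a product of $n$ probability spaces, and let $H\le S_q$ be transitive.
If $q\|K-1\|_2^2\le1/4$, then
$$
\eps(K_H)\le q^{-1/2}\eps(K)+2\sqrt{nq}\,\|K-1\|_2^2.
$$
\end{lemma}

\begin{proof}
Put $W:=K-1$. Write $K^{\otimes q}=1+\sum_{k=1}^qF_k$, where $F_k$ is the $k$th elementary
symmetric polynomial in the variables $W(x_{1j},\dots,x_{nj})$, $1\le j\le q$. Then
$\|F_k\|_2^2=\binom qk\|W\|_2^{2k}$. Let $V_k$ be the average of $F_k$ over $H^n$, so that
$K_H=1+\sum_kV_k$.

By transitivity, $\Pi_SV_1$ is $q^{1-|S|}$ times a sum of $q^{|S|}$ orthogonal copies of
$\Pi_SW$. Its norm is $q^{1-|S|/2}\|\Pi_SW\|_2$. Hence $V_1$ contributes at most
$q^{-1/2}\eps(K)$ to $\eps(K_H)$.

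For $k\ge2$, use the Hoeffding decomposition in all $nq$ coordinates. Its components are
indexed by subsets of an array with $n$ rows and $q$ columns, which $H^n$ permutes row by row.
The subsets occurring in $F_k$, and hence those occurring in $V_k$, are non-empty and have at
most $k$ points in each row. Call a subset admissible if it meets no column in exactly one
point, and let $\Pi$ be the projection onto the admissible components. Since $K$ is a kernel,
$\Pi F_k=F_k$.

Move a subset occurring in $V_k$ by a uniformly random element of $H^n$. A fixed point of the
subset lands in a uniformly distributed column, independently of the other rows. The image is
therefore admissible with probability at most $nk/q$. The components of $V_k$ have constant
norm along each orbit of subsets, so $\|\Pi V_k\|_2^2\le(nk/q)\|V_k\|_2^2$. Since
$\|V_k\|_2^2=\bE F_kV_k=\bE F_k\Pi V_k$, it follows that
$$
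\|V_k\|_2^2\le{nk\over q}\binom qk\|W\|_2^{2k}\le n\|W\|_2^2\,(q\|W\|_2^2)^{k-1}.
$$
Summing the square roots over $k\ge2$ proves the lemma.
\end{proof}

\begin{thm}\label{T-5.2}
Let $n\ge2$, and let $h$ be a potential with $\Pi_{\{i,j\}}h\ne0$ for some $i<j$. Then the
formulas of Theorem \ref{T-4.1} hold with $\tau(h):=\min_{i<j}\tau(\Pi_{\{i,j\}}h)$.
\end{thm}

\begin{proof}
Put $K:=K[th]$. By \eqref{F-1.3}, $K^{ij}=1+t\,\Pi_{\{i,j\}}h+O(t^2)$. The lower bounds
therefore follow from \eqref{F-5.1} and the first part of the proof of Theorem \ref{T-4.1}.

For the upper bounds, let $0<z<\tau(h)$ and take $q$, $B_l$ and $L$ as in the second part of
that proof. The derivation of \eqref{F-4.3} is also valid when $\alpha=\beta=0$, so it applies
to every $K^{ij}$, with a common $\theta$ close to $1$. Let $\widetilde K$ be as in Lemma
\ref{L-2.2}, which is a kernel for small $t$. There is then a constant $C$ such that
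$$
\sum_{i<j}\|(\widetilde K_{B_l})^{ij}-1\|_2^2\le C^2t^2\quad(l\le L),\qquad
\eps(\widetilde K)\le Ct.
$$
If $l<L$ and $\eps(\widetilde K_{B_l})\le Ct$, then Lemma \ref{L-5.1} gives
$$
\eps(\widetilde K_{B_{l+1}})\le2^{-1/2}Ct+4\sqrt{nq}\,C^2t^2\le Ct
$$
for small $t$, because $qt^2\to0$. Hence $\|\widetilde K_{B_L}-1\|_2^2=O(t^2)$, and Lemma
\ref{L-2.2} gives $D_{B_L}[K]\le q^{-L}$ as before.
\end{proof}

\begin{prop}\label{P-5.3}
Let $n\ge2$, and let $h$ be a potential with $\|K[h]-1\|_2<1/(10\sqrt n)$. The following
conditions are equivalent:
\begin{itemize}
\item[(i)] $D_{\cP_2}(h)=0$;
\item[(ii)] $D_{\Gamma_d}(h)=0$ for some $d\ge4$;
\item[(iii)] the coordinates are pairwise independent under $\mu^h$.
\end{itemize}
\end{prop}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by \eqref{F-5.1} and \eqref{F-3.5}.

Assume (iii) and put $K:=K[h]$. For $\theta$ close to $1$, the function $\widetilde K$ is a
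kernel with $\|\widetilde K-1\|_2<1/(10\sqrt n)$ and $\widetilde K^{ij}=1$ for all $i<j$. Let
$B_l$ be the tower of height $l$ with all $b_i=2$. Then
$\eps_l:=\eps(\widetilde K_{B_l})$ equals $\|\widetilde K_{B_l}-1\|_2$. By Lemma \ref{L-5.1}
and induction,
$$
\eps_{l+1}\le\bigl(2^{-1/2}+2\sqrt{2n}\,\eps_l\bigr)\eps_l\le\eps_l.
$$
Lemma \ref{L-2.2} gives $D_{B_l}(h)=O(2^{-l})$, which proves (i).
\end{proof}

For example, let $n=3$ and let each $\mu_i$ be uniform on $\{-1,1\}$. For $h=tx_1x_2x_3$ we
have $K[h]=1+x_1x_2x_3\tanh t$, so $2$-groups recover the mutual pressure exactly when $t$ is
small. For $h=tx_1x_2$, the infimum of the deficit over solvable groups is
$t^{(\pi+o(1))/t^2}$.

\begin{thebibliography}{99}

\bibitem{BP}
L. Babai and L. Pyber,
{\it Permutation groups without exponentially many orbits on the power set},
J. Combin. Theory Ser. A 66 (1994), 160--168.

\bibitem{BH}
Z. Bai and T. Hsing,
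{\it The broken sample problem}, Probab. Theory Related Fields 131 (2005), 528--552.

\bibitem{BL}
Q. Berger and H. Lacoin,
{\it The high-temperature behavior for the directed polymer in dimension $1+2$},
Ann. Inst. Henri Poincar\'e Probab. Stat. 53 (2017), 430--450.

\bibitem{CL}
G. Carlier and M. Laborde,
{\it A differential approach to the multi-marginal Schr\"odinger system},
SIAM J. Math. Anal. 52 (2020), 709--717.

\bibitem{E}
G. P. Egorychev,
{\it The solution of van der Waerden's problem for permanents},
Adv. Math. 42 (1981), 299--305.

\bibitem{GMS}
L. Ganassali, L. Massouli\'e and G. Semerjian,
{\it Statistical limits of correlation detection in trees}, arXiv:2209.13723.

\bibitem{HM}
F. Hiai and T. Miyamoto,
{\it A new approach to mutual information.\ II}, arXiv:0901.1072.

\bibitem{HP}
F. Hiai and D. Petz,
{\it A new approach to mutual information},
Banach Center Publications, Vol.~78, 2007, pp.~151--164.

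\bibitem{JWX}
S. Jiao, Y. Wu and J. Xu,
{\it The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and
high-dimensional extensions}, arXiv:2503.14619.

\bibitem{LM}
H. Lacoin and G. Moreno,
{\it Directed polymers on hierarchical lattices with site disorder},
Stochastic Process. Appl. 120 (2010), 467--493.

\bibitem{Ma}
A. Mar\'oti,
{\it On the orders of primitive groups}, J. Algebra 258 (2002), 631--640.

\bibitem{MOS}
E. Mossel, K. Oleszkiewicz and A. Sen,
{\it On reverse hypercontractivity}, Geom. Funct. Anal. 23 (2013), 1062--1097.

\bibitem{Y}
Y. Yang,
{\it Permutation groups and orbits on power sets}, arXiv:1410.0420.

\end{thebibliography}
\end{document}
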